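\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{qu}[thm]{Question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Parity separators and the savings of tree-like resolution]
{Parity Separators and the Exact Savings of Tree-like Resolution
for Bounded Variable Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much tree-like resolution saves over exhaustive search on
unsatisfiable CSPs in which each of the $m$ variables occurs in at most $r$
constraints. Here $r\ge 2$ is fixed and the savings may not depend on the arity.
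For linear systems over $\F_2$ and even $r$, and in particular for Tseitin
formulas on $r$-uniform hypergraphs, the optimal exponent is $\frac{r}{r+1}m$.
For arbitrary constraints it is $(1-\frac{1}{2^r-1})m$. For linear systems over
a fixed prime field $\F_q$, the savings of $q$-ary decision trees are
$\Theta(r^{-\log_2 q})$. We also show that for arbitrary Boolean constraints the
savings of regular resolution are exactly $2^{1-r}$. The upper bounds on size
hold for arity $o(m)$, and the lower bounds use explicit instances of large
constant arity. The earlier tree-like refutations of Kouck\'y, R\"odl and
Talebanfard have savings $r^{-\Theta(r)}$.
\end{abstract}

\maketitle

\section{Introduction}

A $(d,k)$-CSP is a set of constraints of arity at most $k$ on $m$ variables that
range over an alphabet of size $d$. Its \emph{frequency} is the maximum number
of constraints that share a variable. An unsatisfiable CSP can be refuted by a
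decision tree which queries variables until a constraint is violated. For $d=2$
this is tree-like resolution. Querying everything gives $d^m$ leaves. We define
the \emph{savings} of a class of CSPs as the supremum of all $s$ such that, for
every fixed $k$, the unsatisfiable members of arity at most $k$ have decision
trees with at most $d^{(1-s)m+o(m)}$ leaves.

Kouck\'y, R\"odl and Talebanfard~\cite{KRT} proved that CSPs of frequency $r$
have savings at least
\[
  \epsilon_r=(1-2^{-1/r})^r\le (\ln 2/r)^r ,
\]
and noted that recursion gains a factor of two. Their main application is to
Tseitin formulas on $r$-uniform hypergraphs. For graphs they construct
refutations of size $2^{0.83m}$. The proofs rest on a separator theorem for
hypergraphs of degree $o(\sqrt m)$, and they show that the constant $\epsilon_r$
in that theorem cannot be improved. This limits one step of one strategy,
however, and that strategy sees only which variables occur in which constraints.

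\begin{qu}
What are the true savings for frequency $r$? Do they depend on what the
constraints say?
\end{qu}

We show that the savings depend strongly on the constraints. They are
exponentially small in $r$ in general. For linear equations they are only
polynomially small, with an exponent that is determined by the field.

\begin{thm}[Main result]\label{thm:main}
Let $r\ge2$. The savings of CSPs of frequency at most $r$ are
\begin{enumerate}
\item[(a)] exactly $1/(r+1)$ for linear systems over $\F_2$, if $r$ is even;
\item[(b)] between $c_q r^{-\log_2 q}$ and $C_q r^{-\log_2 q}$ for linear
systems over a prime field $\F_q$, where $d=q$ and $c_q,C_q>0$ depend only on $q$;
\item[(c)] exactly $1/(2^r-1)$ for arbitrary constraints, for every $d\ge 2$.
\end{enumerate}
The upper bounds on the size of the trees hold whenever $k=o(m)$.
\end{thm}

For example, $\epsilon_4<0.0007$, whereas the savings for $r=4$ are $1/15$ in
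general and $1/5$ for parities. For Tseitin formulas on graphs of degree $o(m)$
we obtain size $2^{2m/3+o(m)}$, and this is optimal on regular graphs whose
non-trivial normalized eigenvalues tend to zero. For linear systems our trees
can be generated deterministically, in polynomial time per node.

\bigskip
\noindent{\bf Separators which tolerate cut edges.}
View constraints as vertices and variables as hyperedges. An ordinary separator
removes every edge that meets both sides of a bipartition. In a Tseitin formula
it is enough to remove the edges that meet the two sides in an odd number of
vertices, since the total parity of each side is then known. We continue inside
the side whose parity is wrong. Give weight $1/(j+1)$ to a surviving edge with
$j$ vertices on the current side. A random bipartition preserves the total
weight in expectation, and at the end the weight essentially counts the edges
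which were never removed. We prove a separator theorem for general weights of
this kind, which gives all three upper bounds.

\bigskip
\noindent{\bf Optimality of halving.}
An arbitrary decision tree need not proceed by bipartitions. We show that a
greedy adversary forces it to uncover a sequence of linear combinations of the
equations whose joint support at most doubles at each step. Over $\F_2$, the
fraction of unqueried variables is then bounded by the $r$-th moment of a
martingale. We compare this martingale with a uniform point of $[-1,1]$, whose
$r$-th moment is $1/(r+1)$.

\bigskip
\noindent{\bf Regular resolution and width.}
The bound of~\cite{KRT} on resolution width is $(1-\epsilon_r)m+o(m)$. Our hard
instances also identify the right constant here.

\begin{thm}[informally stated]
For Boolean CSPs of frequency at most $r$ and arity $o(m)$, the optimal savings
are $2^{1-r}$, both for the size of regular resolution and for the width of
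general resolution.
\end{thm}

\bigskip
\noindent{\bf Earlier work.}
Binary search for a vertex of wrong parity is a standard way to refute Tseitin
formulas in stronger systems (see e.g.~\cite{SP}). Cancellation between
equations is also behind the regular refutations of size $2^{m/2+o(m)}$ that
Ben-Sasson and Impagliazzo~\cite{BSI} gave for linear systems over $\F_2$. For
complete graphs, the constants $2/3$ and $1/2$ are known from the edge ranking
number~\cite{Rank} and the treewidth of the line graph~\cite{HW}.

Lower bounds with savings tending to zero as the \emph{arity} grows were proved
by Pudl\'ak and Impagliazzo~\cite{PI} for tree-like resolution, and by Beck and
Impagliazzo~\cite{BI} and Bonacina and Talebanfard~\cite{BT} for regular
resolution. We use the game of~\cite{PI}, the encoding of field elements by sums
of bits from~\cite{BI}, and a passage from width to regular size in the manner
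of~\cite{BT}. Our weighted separators and the analysis of doubling sequences are,
as far as we know, new.

Finally, subexponential algorithms for $k$-SAT have recently been announced
(see~\cite{MIT} for an account), as have subexponential refutations in
$\mathsf{TC}^0$-Frege~\cite{US}. Our results concern resolution and decision
trees, and we make no claim about the fastest way to decide satisfiability.

\section{Preliminaries}

Hypergraphs may have repeated and empty edges. As in~\cite{KRT}, the hypergraph
of a CSP has the constraints as vertices, and each variable gives the edge formed
by the constraints containing it. We identify variables with edges. Arity at most
$k$ and frequency at most $r$ mean that degrees are at most $k$ and edges have
size at most $r$. For a vertex set $S$ let $\vol(S)=\sum_{v\in S}\deg(v)$.

Throughout, $q$ is a prime and $\zeta=e^{2\pi i/q}$. A linear equation contains
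the variables whose coefficients are non-zero. We write $\one$ for the all-ones
vector, $\one_v$ for a unit vector, and $|y|$ for the size of $\supp(y)$. A
\emph{Tseitin formula} on a hypergraph whose edges have even size is a system
$\sum_{e\ni v}x_e=b_v$, $v\in V$, over $\F_2$ with $\sum_v b_v=1$.

A partial assignment \emph{violates} a constraint if none of its extensions
satisfies it. A \emph{decision tree} for a CSP queries variables, none of them
twice on a path, and the assignment at each leaf violates a constraint. Its
\emph{size} is its number of leaves. To apply resolution to a Boolean CSP we
replace each constraint by any equivalent set of clauses on its variables. It is
folklore (see~\cite{Kra}) that a tree-like refutation yields a decision tree with
no more leaves. The converse holds if every leaf assigns all variables of a
violated constraint, which will be true of the trees we construct.

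For lower bounds we let a \emph{Delayer} respond to the queries. At each query
she either chooses the answer or declares the query \emph{free}, in which case
her opponent chooses it.

\begin{lem}[\cite{PI}]\label{lem:game}
Suppose Delayer has a strategy under which no constraint is violated before $F$
free queries have been made. Then every decision tree has size at least $d^F$.
\end{lem}

\begin{proof}
Answer free queries uniformly at random. Each leaf is reached with probability
at most $d^{-F}$.
\end{proof}

We also need a consequence of the Efron--Stein inequality.

\begin{lem}[{\cite[Chapter 3]{BLM}}]\label{lem:var}
Let $f$ be a function of independent random variables such that changing the
$i$-th one changes $f$ by at most $c_i$. Then the variance of $f$ is at most
$\frac14\sum_i c_i^2$.
\end{lem}

\section{A Weighted Separator Theorem}

We begin by specifying the ways in which an edge may be cut without being removed.

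\begin{defi}
A family of \emph{neutral sets} for an edge $e$ is a family $\N_e$ of subsets of
$e$ such that $e\in\N_e$, and $T\setminus T'\in\N_e$ whenever $T'\subseteq T$
both lie in $\N_e$. The \emph{weight} $\phi_e(T)$ of $T\subseteq e$ is $0$ if
$T\notin\N_e$, is $1$ if $T=\emptyset$, and is otherwise given by
\[
  \phi_e(T)=\frac{1}{2^{|T|}-1}\sum_{T'\subsetneq T}\phi_e(T').
\]
\end{defi}

All weights lie in $[0,1]$, and the definition gives
\begin{equation}\label{eq:mean}
  \phi_e(T)=2^{-|T|}\sum_{T'\subseteq T}\phi_e(T')\qquad\text{for all }T\in\N_e .
\end{equation}

Let $H=(V,E)$ be a hypergraph with neutral sets for each edge. A \emph{position}
is a pair $(S,U)$ with $S\subseteq V$ and $U\subseteq E$ such that
$e\cap S\in\N_e$ for every $e\in U$. Its weight is
\[
  \Phi(S,U)=\sum_{e\in U}\phi_e(e\cap S)\le |U| .
\]
The \emph{separator} of a bipartition $(S_0,S_1)$ of $S$ is
$R=\{e\in U: e\cap S_0\notin\N_e\}$. For $e\in U$, the set $e\cap S_0$ is neutral
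if and only if $e\cap S_1$ is. Hence $(S_0,U\setminus R)$ and
$(S_1,U\setminus R)$ are both positions.

\begin{thm}\label{thm:sep}
Let $H$ have maximum degree at most $k$ and let $(S,U)$ be a position. Then $S$
has a bipartition $(S_0,S_1)$, with separator $R$, such that for both $i=0$ and
$i=1$,
\[
  \Phi(S_i,U\setminus R)\ge\Phi(S,U)-\sqrt{k\vol(S)}
  \quad\text{and}\quad
  \vol(S_i)\le\tfrac12\vol(S)+\sqrt{k\vol(S)} .
\]
If the edges have bounded size, it can be found in deterministic polynomial time.
\end{thm}

\begin{proof}
Place each vertex of $S$ in $S_0$ or $S_1$ uniformly and independently. Sets
which are not neutral have weight zero, so
\[
  X_i:=\Phi(S_i,U\setminus R)=\sum_{e\in U}\phi_e(e\cap S_i)\qquad(i=0,1).
\]
By~\eqref{eq:mean}, $\ex X_0=\ex X_1=\Phi(S,U)$. Let $X_2=\vol(S_0)$, which has
mean $\vol(S)/2$. Moving a vertex $v$ changes each of $X_0,X_1,X_2$ by at most
$\deg(v)$. Lemma~\ref{lem:var} gives
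\[
  \ex\sum_{i=0}^2(X_i-\ex X_i)^2\le\frac34\sum_{v\in S}\deg(v)^2\le k\vol(S).
\]
Any bipartition for which the sum of squares is at most its mean has the
required properties. If edges have size at most $r$, the sum of squares expands
into polynomially many terms, each depending on at most $2r$ vertices. So the
method of conditional expectations finds such a bipartition.
\end{proof}

We will use two kinds of neutral sets. The \emph{trivial} family is
$\{\emptyset,e\}$, which gives ordinary separators. If the vertices of $e$ carry
non-zero coefficients in $\F_q$ that sum to zero, the \emph{zero-sum} family
consists of the subsets whose coefficients sum to zero.

\begin{lem}\label{lem:weights}
Let $1\le|e|\le r$.
\begin{enumerate}
\item[(a)] For the zero-sum family over $\F_2$, $\phi_e(e)=1/(|e|+1)$.
\item[(b)] For a zero-sum family over $\F_q$, $\phi_e(e)\ge c_q r^{-\log_2 q}$,
where $c_q>0$ depends only on $q$.
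\item[(c)] For the trivial family, $\phi_e(e)=1/(2^{|e|}-1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (c) is the definition. In (a) the neutral sets are those of even size. The
values $1/(|T|+1)$ satisfy~\eqref{eq:mean}, which determines the weights, because
\[
  \sum_{i\text{ even}}\binom ji\frac1{i+1}
  =\frac1{j+1}\sum_{i\text{ even}}\binom{j+1}{i+1}=\frac{2^j}{j+1}.
\]

For (b), note that the weight of a set depends only on its list of coefficients.
For real $x\ge0$ let $g(x)$ be the least weight of a zero-sum list of at most $x$
non-zero coefficients. The term $T'=\emptyset$ shows that $g(x)\ge2^{-x}$. Write
$x'=x/2+x^{2/3}$, and choose $K=K(q)\ge64$ so that all $x\ge K$ satisfy
\[
  \cos(\pi/q)^{x/2}+\exp(-2x^{1/3})\le\frac1{qx}.
\]
We claim that
\begin{equation}\label{eq:g}
  g(x)\ge\frac1q\Big(1-\frac1x\Big)g(x')\qquad\text{for }x\ge K .
\end{equation}
Let $T$ be a zero-sum list of length at most $x$. If $|T|\le x/2$, its weight is
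at least $g(x')$. Otherwise a uniformly random sublist sums to zero with
probability
\[
  \frac1q\sum_{t\in\F_q}\prod_{c\in T}\frac{1+\zeta^{tc}}2
  \ge\frac1q-\cos(\pi/q)^{x/2}.
\]
By Hoeffding's inequality the sublist is longer than $x'$ with probability at
most $\exp(-2x^{1/3})$. Now~\eqref{eq:g} follows from~\eqref{eq:mean}.

If $r<K$ then $g(r)\ge2^{-K}$. Otherwise put $x_0=r$ and $x_{t+1}=x_t'$, and let
$\tau$ be the first index with $x_\tau<K$. For $t<\tau$ we have $x_t\ge64$ and
$x_{t+1}\le\frac34x_t$. Hence $\prod_{t<\tau}(1+2x_t^{-1/3})=O(1)$ and
$\prod_{t<\tau}(1-1/x_t)=\Omega(1)$. From
\[
  1\le x_\tau=r2^{-\tau}\prod_{t<\tau}(1+2x_t^{-1/3})
\]
we get $\tau\le\log_2r+O(1)$. Iterating~\eqref{eq:g} gives
$g(r)=\Omega(q^{-\tau}2^{-K})$, which proves (b).
\end{proof}

\section{Upper Bounds for Tree-like Resolution}

We now apply Theorem~\ref{thm:sep} repeatedly. This gives one half of
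Theorem~\ref{thm:main}.

\begin{thm}\label{thm:upper}
Let $\Psi$ be an unsatisfiable $(d,k)$-CSP with $m$ variables and frequency at
most $r$. Then $\Psi$ has a decision tree of depth at most
$(1-s)m+12\sqrt{krm}$, where
\begin{enumerate}
\item[(a)] $s=1/(r+1)$ if $\Psi$ is a linear system over $\F_2$;
\item[(b)] $s=c_qr^{-\log_2q}$ if $\Psi$ is a linear system over $\F_q$;
\item[(c)] $s=1/(2^r-1)$ in general.
\end{enumerate}
In (a) and (b), for fixed $r$ and $q$, the tree can be generated
deterministically in polynomial time per node.
\end{thm}

\begin{proof}
In cases (a) and (b), Gaussian elimination finds a linear combination of the
equations which reads $0=1$. Discard the equations that it does not use, and
scale the others by their multipliers. The coefficients of each variable now sum
to zero, and we give its edge the zero-sum family. In case (c) we use the trivial
families. Let $H=(V,E)$ be the resulting hypergraph and let $L=\vol(V)\le rm$.
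Empty edges have weight $1$, so Lemma~\ref{lem:weights} gives $\Phi(V,E)\ge sm$.

The tree maintains a position $(S,U)$, initially $(V,E)$, in which $U$ is the set
of unqueried variables and $S$ is \emph{contradictory} under the answers so far.
In cases (a) and (b) this means that the equations of $S$ add up to $0=\beta$ for
some $\beta\ne0$. In case (c) it means that the constraints of $S$ have no common
solution.

While $\vol(S)>16k$, take the bipartition from Theorem~\ref{thm:sep} and query
its separator $R$. Whatever the answers, one side $S_i$ is contradictory. Indeed,
in cases (a) and (b) all unqueried variables cancel in the sum over each side,
and the two remaining constants add up to $\beta$. In case (c) the two sides
share no unqueried variable. We move to the position $(S_i,U\setminus R)$.

Once $\vol(S)\le16k$, we query all remaining edges that meet $S$. Every
constraint of $S$ is then fully assigned, and one of them is violated.

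Each round multiplies $\vol(S)$ by at most $3/4$. The total loss of weight is
therefore at most
\[
  \sqrt{kL}\,\sum_{t\ge0}(3/4)^{t/2}\le8\sqrt{kL}.
\]
So before the last step $|U|\ge\Phi(S,U)\ge sm-8\sqrt{kL}$. The last step queries
at most $\min\{16k,L\}\le4\sqrt{kL}$ variables, and the bound on the depth
follows. In cases (a) and (b) a contradictory side is found by adding equations,
which gives the claim about running time.
\end{proof}

\begin{cor}\label{cor:tseitin}
Fix an even $r\ge 2$. Given a Tseitin formula on an $r$-uniform hypergraph with
$m$ edges, no isolated vertices and maximum degree $o(m)$, a deterministic
algorithm writes a tree-like resolution refutation in time $2^{rm/(r+1)+o(m)}$.
\end{cor}

\noindent{\bf Remark.} Since $1/(x+1)$ is convex and decreasing, the depth bound
in (a) also holds when $r$ is the average frequency.

\section{Lower Bounds for Tree-like Resolution}

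In this section we prove the other half of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:lower}
Let $r\ge2$ and $\eta>0$. In each case below there are a constant $k$ and
explicit unsatisfiable $(d,k)$-CSPs of frequency at most $r$, with arbitrarily
large numbers $m$ of variables, all of whose decision trees have size at least
$d^{(1-s-\eta)m}$:
\begin{enumerate}
\item[(a)] Tseitin formulas on $r$-uniform hypergraphs, for even $r$, with $s=1/(r+1)$;
\item[(b)] linear systems over $\F_q$, with $s=C_qr^{-\log_2q}$ and $C_q=2q^3e^{q+1}$;
\item[(c)] CSPs over any given alphabet of size $d\ge2$, with $s=1/(2^r-1)$.
\end{enumerate}
\end{thm}

We first construct the linear systems. We then give a strategy for Delayer, and
finally bound the number of variables that can stay unqueried against it.

\bigskip
\noindent{\bf The systems.}
Let $G$ be a simple $\Delta$-regular graph on a set $V$ of $n$ vertices. Let $P$
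be its random walk matrix, and let $J$ be the matrix with all entries $1/n$.
Suppose that
\[
  \max\{\|P-J\|,\,1/\Delta\}\le\lambda\le1/r^2,
\]
where $\|\cdot\|$ is the spectral norm. For every $\lambda>0$, the non-bipartite
Ramanujan graphs of~\cite{LPS} satisfy the first inequality with constant
$\Delta$ and arbitrarily large $n$. Choose $\Gamma\subseteq\F_q^r$ in one of two
ways:
\begin{itemize}
\item in the \emph{parity system}, $q=2$, $r$ is even and $\Gamma=\{(1,\dots,1)\}$;
\item in the \emph{full system}, $\Gamma=\{c\in\F_q^r:\sum_ic_i=0\}$.
\end{itemize}
The matrix $A$ has rows indexed by $V$. It has a column $\sum_ic_i\one_{v_i}$ for
every $c\in\Gamma$ and every path $v_1,\dots,v_r$ of distinct vertices in $G$. In
the parity system a path and its reverse give the same column, and we keep one of
the two. Let $E$ index the columns $A_e$ and let $M=|E|$. Our system is $Ax=b$,
for any $b$ with $\one\cdot b\ne0$.

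Every column sums to zero, so the system is unsatisfiable. It has frequency at
most $r$ and arity at most $r\Delta^{r-1}|\Gamma|$. Also $M\ge n\Delta/2$, so
$n\le2\lambda M$. The parity system is a Tseitin formula on an $r$-uniform
hypergraph, which for $r=2$ is $G$ itself.

For $U\subseteq E$ let
\[
  Y(U)=\{y\in\F_q^V: y\cdot A_e=0\text{ for all }e\in U\}.
\]
These are the combinations of equations in which all variables of $U$ cancel. The
space $Y(E)$ consists of the constant vectors. To see this, let $y\in Y(E)$ and
let $u,w$ be distinct vertices with a common neighbor. As $\Delta\ge r+2$, there
are two paths on $r$ vertices which start at $u$ and $w$ and otherwise coincide.
Taking $c\in\Gamma$ with $c_1\ne0$ gives $y(u)=y(w)$. Since $G$ is connected and
not bipartite, $y$ is constant.

For a subspace $Y$, let $\pi(Y)$ be the probability that $\sum_ic_i\one_{v_i}$ is
orthogonal to $Y$ when $c\in\Gamma$ and $v_1,\dots,v_r\in V$ are uniform and
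\emph{independent}.

\begin{lem}\label{lem:mix}
Every $U\subseteq E$ satisfies $|U|\le(\pi(Y(U))+r^2\lambda)M$.
\end{lem}

\begin{proof}
Let $Y=Y(U)$. We bound the fraction of columns orthogonal to $Y$. The indicator
of the event $\sum_ic_i\one_{v_i}\perp Y$ is
$\ex_{y\in Y}\prod_i\zeta^{c_iy(v_i)}$. Fix $y$ and $c$, and let $F_i$ be the
unitary diagonal matrix with entries $\zeta^{c_iy(v)}$. The mean of the product
over a random walk $v_1,\dots,v_r$ is
\[
  \tfrac1n\,\one^{\top}F_1PF_2P\cdots PF_r\one .
\]
Replacing the copies of $P$ by $J$, one at a time, changes this by at most
$(r-1)\lambda$ and gives the mean over independent vertices. Thus for a random
walk the event has probability at most $\pi(Y)+(r-1)\lambda$. The walk repeats a
vertex with probability at most $\binom r2/\Delta$. Conditioning on it being a
path therefore adds at most $\binom r2\lambda$.
\end{proof}

\noindent{\bf The strategy.}
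Let $\rho$ be a partial assignment and let $U$ be its set of unassigned
variables. The \emph{charge} of $y\in Y(U)$ is
\[
  y\cdot\Big(b-\sum_{e\notin U}\rho(e)A_e\Big).
\]
It is linear in $y$ and does not change when $\rho$ is extended. Equation $v$ is
violated exactly when $\one_v$ lies in $Y(U)$ and has non-zero charge.

Suppose $e\in U$ is queried. If $Y(U\setminus\{e\})=Y(U)$, Delayer declares the
query free. Otherwise the dimension grows by one, and we call the vectors of
$Y(U\setminus\{e\})\setminus Y(U)$ \emph{new}. Delayer selects a new vector $a$
with $|a|$ minimum. Since $a\cdot A_e\ne0$, exactly one answer gives $a$ charge
zero, and she chooses it. In any play, fewer than $n$ queries are not free.

For a sequence of vectors $a_0,\dots,a_t$ put
$B_j=\supp(a_0)\cup\dots\cup\supp(a_j)$. The sequence is \emph{covering} if
$B_t=V$. It is \emph{doubling} if it is covering, $|B_0|=1$, and
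$|B_j|\le2|B_{j-1}|$ for all $j\ge1$.

\begin{lem}\label{lem:chain}
If Delayer follows this strategy and an equation is violated, then $Y(U)$
contains a doubling sequence.
\end{lem}

\begin{proof}
Let equation $v$ be violated, and put $z_0=a_0=\one_v$. Suppose $z_{j-1}$ lies in
the span of $a_0,\dots,a_{j-1}$ and has non-zero charge. If it is constant, then
$B_{j-1}=V$ and we stop. Otherwise $z_{j-1}$ was new at some query. Let $a_j$ be
the vector that Delayer selected at that query. Then
$|a_j|\le|z_{j-1}|\le|B_{j-1}|$, so $|B_j|\le2|B_{j-1}|$.

The dimension grew by one at that query, so for some scalar $\mu$ the vector
$z_j=z_{j-1}-\mu a_j$ was already present before it. As $a_j$ has charge zero,
$z_j$ has non-zero charge. Each step moves strictly back in time, so the process
stops.
\end{proof}

\noindent{\bf Counting the unqueried variables.}
The \emph{layers} of a covering sequence are $D_0=B_0$ and
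$D_j=B_j\setminus B_{j-1}$. The vector $a_j$ is non-zero everywhere on $D_j$ and
vanishes on all later layers. Write $p_j=|D_j|/n$ and $\beta_j=|B_j|/n$. In a
doubling sequence $p_j\le\beta_{j-1}$ for $j\ge1$.

\begin{lem}\label{lem:parity}
In the parity system, if $Y$ contains a doubling sequence, then
$\pi(Y)\le\frac1{r+1}+\frac{2r}n$.
\end{lem}

\begin{proof}
Let $u_0,\dots,u_t$ be uniform bits and let $W$ be uniform on $[-1,1]$, all
independent. For a choice of signs $\sigma:V\to\{-1,1\}$ define
\[
  Z_{j,\sigma}=\frac1n\sum_{v\in B_j}\sigma(v)(-1)^{u_0a_0(v)+\dots+u_ja_j(v)} .
\]
We claim that for all $j$ and $\sigma$, and every convex $r$-Lipschitz function
$f:\mathbb R\to\mathbb R$,
\begin{equation}\label{eq:convex}
  \ex f(Z_{j,\sigma})\le\ex f(\beta_jW)+2r/n .
\end{equation}
For $j=0$ this holds because both arguments lie in $[-1/n,1/n]$.

Let $j\ge1$. Put $\varepsilon=(-1)^{u_j}$ and
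$\theta=\frac1n\sum_{v\in D_j}\sigma(v)$, so that $|\theta|\le p_j$. Then
\[
  Z_{j,\sigma}=\theta\varepsilon+Z_{j-1,\sigma'},\qquad
  \text{where }\sigma'(v)=\sigma(v)(-1)^{u_ja_j(v)} .
\]
For each value of $u_j$, apply the induction hypothesis to
$x\mapsto f(\theta\varepsilon+x)$. This gives
\[
  \ex f(Z_{j,\sigma})\le Q(\beta_{j-1},\theta)+2r/n,\qquad
  \text{where }Q(x,y)=\ex f(xW+y\varepsilon).
\]
The function $Q$ is convex. Since $(W\pm\varepsilon)/2$ is again uniform on
$[-1,1]$, it takes the value $\ex f(\beta_jW)$ at each of the three points
$(\beta_j,0)$ and $(\beta_j/2,\pm\beta_j/2)$. Their convex hull is the triangle
$\{(x,y):x\ge\beta_j/2,\ x+|y|\le\beta_j\}$. It contains $(\beta_{j-1},\theta)$
because the sequence is doubling. This proves~\eqref{eq:convex}.

Now let $\sigma\equiv1$ and $Z=Z_{t,\sigma}$. The vector $y=\sum_ju_ja_j$ is
uniform in a subspace $Y'\subseteq Y$, so
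\[
  \pi(Y)\le\pi(Y')=\ex_y\ex_{v_1,\dots,v_r}(-1)^{y(v_1)+\dots+y(v_r)}=\ex Z^r .
\]
Apply~\eqref{eq:convex} to the function which equals $x^r$ on $[-1,1]$ and
continues along its tangents outside. It is convex since $r$ is even, and
$\ex W^r=1/(r+1)$.
\end{proof}

\begin{lem}\label{lem:full}
In the full system, if $Y$ contains a covering sequence, then
\begin{equation}\label{eq:onelayer}
  \pi(Y)\le\sum_jp_j^r+\frac1q .
\end{equation}
If the sequence is doubling, then
\[
  \pi(Y)\le\frac1{2^r-1}+\frac1n+\frac1q
  \qquad\text{and}\qquad
  \pi(Y)\le C_q\,r^{-\log_2q}.
\]
\end{lem}

\begin{proof}
Let $N$ be the number of layers that contain one of $v_1,\dots,v_r$. Taking one
vertex from each such layer exhibits an $N\times N$ triangular submatrix of
$(a_j(v_i))_{j,i}$ with non-zero diagonal. Hence at most $q^{r-N}$ vectors $c$
make $\sum_ic_i\one_{v_i}$ orthogonal to $Y$. As $|\Gamma|=q^{r-1}$, we get
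$\pi(Y)\le\ex q^{1-N}$. This implies~\eqref{eq:onelayer}, since
$\Pr[N=1]=\sum_jp_j^r$.

Assume now that the sequence is doubling. The difference $(\beta+p)^r-\beta^r$ is
non-decreasing in $\beta$, so $\beta_j^r-\beta_{j-1}^r\ge(2^r-1)p_j^r$ for
$j\ge1$. Summing over $j$ and using $p_0=1/n$ gives the first bound.

For the second bound, replace the $r$ random vertices by a Poisson number of
them, with mean $r/2$. The layers are now hit independently. With probability at
least $1/2$ there are at most $r$ vertices, and removing vertices cannot increase
the number of layers hit. Therefore
\[
  \ex q^{-N}\le2\exp\Big(-\sum_j\psi(p_jr/2)\Big),\qquad
  \text{where }\psi(x)=-\ln\Big(\frac1q+\Big(1-\frac1q\Big)e^{-x}\Big).
\]
For $x\ge0$ the function $\psi$ is concave and satisfies $0\le\psi(x)\le x$ and
$\psi(x)\ge\ln q-qe^{-x}$. Let $\bar\psi(x)=\sum_{i\ge1}\psi(x/2^i)$. This
function is concave and at most $x$. For $0\le p\le\beta$ concavity gives
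\[
  \bar\psi(\beta+p)-\bar\psi(\beta)\le\bar\psi(2p)-\bar\psi(p)=\psi(p).
\]
Telescoping, and using $n\ge r$, we obtain
\[
  \sum_j\psi(p_jr/2)\ge\bar\psi(r/2)-\bar\psi(r/(2n))\ge\bar\psi(r/2)-1 .
\]
The first $\lfloor\log_2(r/2)\rfloor$ terms of $\bar\psi(r/2)$ sum to at least
\[
  (\log_2r-2)\ln q-q\sum_{i\ge0}e^{-2^i}\ge(\log_2r-2)\ln q-q .
\]
Altogether $\ex q^{1-N}\le2q^3e^{q+1}r^{-\log_2q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
When an equation is violated, $Y=Y(U)$ contains a doubling sequence by
Lemma~\ref{lem:chain}. By Lemma~\ref{lem:mix}, the number of free queries made by
then is at least
\begin{equation}\label{eq:free}
  M-|U|-n\ge\big(1-\pi(Y)-(r^2+2)\lambda\big)M .
\end{equation}
Take $\lambda$ small and $n$ large. Parts (a) and (b), with $m=M$, follow from
Lemma~\ref{lem:game} together with Lemmas~\ref{lem:parity} and~\ref{lem:full}.

For (c), take the full system and an integer $\ell\ge2q$. Replace each $x_e$ by
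the sum modulo $q$ of a \emph{block} of $\ell$ new variables with values in
$\{0,\dots,d-1\}$. The resulting CSP $\Psi^*$ is unsatisfiable. It has $m=\ell M$
variables, frequency at most $r$, and arity bounded independently of $n$.

Call a block \emph{open} if at least $q-1$ of its variables are unassigned, and
\emph{closed} otherwise. The sum of an open block can still take any value in
$\F_q$. Delayer declares a query free if its block stays open. When a query is
about to close the block of $x_e$, she passes the query $x_e$ to her strategy for
$Ax=b$, using the value $0$ if it is free there. She then fixes values for the
$q-1$ remaining variables that give the block this sum, and answers according to
them from then on.

If a constraint of $\Psi^*$ is violated, then all its blocks are closed, and the
corresponding equation is violated in the simulated play. Each closed block has
contributed $\ell-q+1$ free queries. By Lemmas~\ref{lem:mix}, \ref{lem:chain}
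and~\ref{lem:full}, the number of free queries is at least
\[
  \Big(1-\frac q\ell\Big)\Big(1-\frac1{2^r-1}-\frac1n-\frac1q-r^2\lambda\Big)m .
\]
Choose $q$ and $1/\lambda$ large, then $\ell$ and $n$ large, and apply
Lemma~\ref{lem:game}.
\end{proof}

For $r=2$ the argument applies to any good enough expander.

\begin{cor}
Consider a sequence of simple $\Delta$-regular graphs with $m$ edges such that
$\Delta\to\infty$ and $\|P-J\|\to0$. The smallest tree-like resolution
refutations of their Tseitin formulas have size $2^{(2/3+o(1))m}$.
\end{cor}

\begin{proof}
The upper bound is Corollary~\ref{cor:tseitin}, as $\Delta=2m/n=o(m)$. The lower
bound follows from~\eqref{eq:free} and Lemmas~\ref{lem:parity} and~\ref{lem:game}.
\end{proof}

\section{Regular Resolution and Width}

A resolution refutation is \emph{regular} if no variable is resolved twice on a
path. Its size is now its number of clauses, and its \emph{width} is the largest
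number of literals in a clause. As usual we assume that no clause is a tautology.

\begin{thm}\label{thm:regular}
Fix $r\ge2$.
\begin{enumerate}
\item[(a)] Every unsatisfiable $(2,k)$-CSP with $m$ variables, frequency at most
$r$ and $k=o(m)$ has a regular refutation of width at most $(1-2^{1-r})m+o(m)$
and size at most $2^{(1-2^{1-r})m+o(m)}$.
\item[(b)] For every $\eta>0$ there are a constant $k$ and explicit unsatisfiable
$(2,k)$-CSPs of frequency at most $r$, with $m$ arbitrarily large, for which every
refutation has width at least $(1-2^{1-r}-\eta)m$ and every regular refutation
has size at least $2^{(1-2^{1-r}-\eta)m}$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Let $T=\lceil(m/k)^{1/3}\rceil$ and give the constraints independent uniform
colors from $\{1,\dots,T\}$. Call an edge \emph{active at $t$} if it has a vertex
of color at most $t$ and a vertex of color at least $t$. For a non-empty edge $e$
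this has probability
\[
  1-\Big(\frac{t-1}T\Big)^{|e|}-\Big(\frac{T-t}T\Big)^{|e|}
  \le1-2\Big(\frac{T-1}{2T}\Big)^r\le1-2^{1-r}+\frac rT .
\]
By Lemma~\ref{lem:var}, the number of edges active at $t$ has variance at most
$krm$. Summing the $T$ variances, we find a coloring in which all these numbers
are at most
\[
  w=(1-2^{1-r})m+rm/T+\sqrt{Tkrm}=(1-2^{1-r})m+o(m).
\]

Go through the constraints in order of color. For each one, query those of its
variables that have not yet been queried. If it is violated, output a falsified
clause. Otherwise forget the variables which occur in no later constraint. This
branching program queries the variables in a fixed order and remembers only
active ones, so it has $O(m2^w)$ nodes.

Working back from the sinks, label each node by a clause falsified by its memory.
At a node which queries $x$, copy the clause of a successor if that clause does
not mention $x$, and otherwise resolve the two clauses on $x$. The source receives
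the empty clause. The refutation is regular and has width at most $w$.
\end{proof}

For (b) we return to the full system. Call a partial assignment with unassigned
set $U$ \emph{safe} if every $y\in Y(U)$ with $|y|\le n/2$ has charge zero. The
empty assignment is safe, a safe assignment stays safe when values are erased,
and a safe assignment violates no equation. Let $\gamma=2^{1-r}+1/q+r^2\lambda$.

\begin{lem}\label{lem:safe}
A safe assignment with $|U|>\gamma M+1$ has a safe extension to any given $e\in U$.
\end{lem}

\begin{proof}
If querying $e$ creates no new vectors, any value will do. Otherwise take
Delayer's answer, which gives charge zero to a new vector $a$ with $|a|$ minimum.
Suppose the result is not safe. Then some new $z$ with $|a|\le|z|\le n/2$ has
non-zero charge. Some $z-\mu a$ lies in $Y(U)$ and has the same charge, so
$|z-\mu a|>n/2$. Thus $z,a,\one$ is a covering sequence in $Y(U\setminus\{e\})$
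whose three layers all have size at most $n/2$. It follows that
$\sum_jp_j^r\le2^{1-r}$. Now~\eqref{eq:onelayer} and Lemma~\ref{lem:mix} give
$|U|-1\le\gamma M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}(b)]
Take a refutation of the CSP $\Psi^*$ from the previous section, with $d=2$, and
let $\alpha\in\{0,1\}^m$ be uniformly random. We walk from the empty clause
towards the initial clauses. At a clause $C$, let $\rho_C$ be the assignment to
its variables that falsifies it. We keep a safe assignment $\xi$ to exactly those
$x_e$ whose blocks are closed under $\rho_C$. For each such block we also keep a
completion of $\rho_C$ on the block with sum $\xi(e)$. We stop as soon as at least
$(1-\gamma)M-1$ blocks are closed.

Suppose we have not stopped, and $C$ was derived by resolving on a variable $u$.
We choose a value for $u$ as follows.
\begin{itemize}
\item If the block of $u$ stays open when $u$ is assigned, use $\alpha(u)$.
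\item If the block is already closed, use its completion.
\item Otherwise extend $\xi$ by Lemma~\ref{lem:safe}, choose a completion of the
block with the required sum, and use it.
\end{itemize}
We move to the premise that is now falsified, and erase from $\xi$ the blocks
which have become open.

Since $\xi$ is safe, $\rho_C$ violates no constraint, and so the walk never
reaches an initial clause. It must therefore stop, at a clause $C$ of width at
least
\[
  w=(\ell-q+1)\big((1-\gamma)M-1\big).
\]

Now assume that the refutation is regular. A value is taken from a completion
only after at least $\ell-q+1$ other variables of its block have been resolved on
the walk. By regularity this happens at most $q-1$ times per block. Hence the
final $\rho_C$ disagrees with $\alpha$ in at most $qm/\ell$ places. For a fixed
clause of width at least $w$, this has probability at most $2^{h(q/\ell)m-w}$,
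where $h$ is the binary entropy function. So the refutation has at least
$2^{w-h(q/\ell)m}$ clauses. Both bounds follow by choosing $q$ and $1/\lambda$
large, and then $\ell$ and $n$ large.
\end{proof}

\section{Conclusion}

For fixed frequency and large arity, repeated halving gives decision trees with
the optimal worst-case exponent, both for parities and for arbitrary constraints.
What it saves depends on how a variable can be shared between the two halves
without being queried. We end with three problems.

\begin{enumerate}
\item Determine the exact savings over $\F_q$ for odd $q$. Are they equal to the
least weight $\phi_e(e)$ of a zero-sum edge of size at most $r$?
\item Our hard Tseitin formulas have arity much larger than $r$. Are the savings
still $O(1/r)$ when the arity is $O(r)$?
\item Decide whether the size bound of Theorem~\ref{thm:regular}(b) holds for
general resolution. Already for $r=2$, is $2^{m/2}$ the right answer?
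\end{enumerate}

\end{document}
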